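\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,thmtools,thm-restate,fullpage}
\usepackage[hypertexnames=false]{hyperref}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp bounds for learning matchings and half graphs\\ via edge queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge query reveals one entry of the bipartite adjacency matrix of a hidden graph. Mande, Sanyal and Zamaraev studied how many such queries are needed to learn a matching or a half graph with $n$ vertices on each side, and found the order of growth in most cases. We determine the randomized and quantum complexities up to lower-order terms.
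\begin{itemize}
\item Matchings have randomized complexity $(\frac14+o(1))n^2$ and quantum complexity $(\frac13+o(1))n^{3/2}$. In particular, running Grover search on one row after another is not optimal.
\item Column-permuted half graphs have quantum complexity $(\frac1\pi+o(1))n\ln n$.
\item General half graphs have randomized complexity $(2+o(1))n\log_2 n$ and quantum complexity $(\frac1\pi+o(1))n\ln n$. We also give a self-contained deterministic algorithm with $O(n\log n)$ queries, answering a question of Mande, Sanyal and Zamaraev.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}
In a graph learning problem, an algorithm must identify an unknown member of a known class of graphs by asking as few questions as possible. The weakest natural question is an \emph{edge query}, which tests whether two chosen vertices are adjacent.

Mande, Sanyal and Zamaraev~\cite{MSZ25} investigated this model for matchings and half graphs. They found one complexity exactly: a deterministic algorithm needs $n(n-1)/2$ queries to learn a matching. Their randomized and quantum bounds are stated up to constant factors. We ask exactly how much randomness and quantum queries save.

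\subsection{Our results, techniques, and comparison with prior work}
We follow the notation of~\cite{MSZ25}. Let $\cM_n$ be the set of $n\times n$ permutation matrices, and let $L_n$ be the $n\times n$ 0-1 matrix with $L_n(i,j)=1$ exactly when $i\ge j$. Permuting the columns of $L_n$ gives the class $\cC_n$ of \emph{column-permuted half graphs}. Permuting both rows and columns gives the class $\cH_n$ of \emph{half graphs}. The symbols $\sD$, $\sR$ and $\sQ$ denote worst-case deterministic, randomized and quantum query complexity, the last two with success probability $2/3$. All our theorems remain true if $2/3$ is replaced by any constant in $(0,1)$.

\subsubsection{Matchings}
It was known that $\sR(\cM_n)=\Theta(n^2)$~\cite{MSZ25} and $\sQ(\cM_n)=\Theta(n^{3/2})$~\cite{AGLNWW21}. Our main result determines both constants.

\begin{restatable}{theorem}{thmM}\label{thm:M}
We have
\[
\sR(\cM_n)=\frac{n^2}{4}\pm O(n^{3/2}),\qquad \sQ(\cM_n)=\frac{n^{3/2}}{3}\pm O(n^{1.3}).
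\]
\end{restatable}

The double-counting argument of~\cite{MSZ25} gives a randomized lower bound of $n(n-1)/12$. We use the same swaps, but examine $\lfloor n/2\rfloor$ disjoint ones at once, which gives concentration.

Grover search on successive rows, restricted to the unmatched columns, costs about $\frac\pi6n^{3/2}$ queries. We do better by running many searches together, each in the catalytic form of Belovs and Yolcu~\cite{BY23}, so that few of them need the oracle at any moment. The lower bound is a multiplicative adversary argument~\cite{Spa08} based on $3$-cycles instead of swaps. An exact operator identity, \eqref{eq:identity} below, captures how searching speeds up as the matching is uncovered.

\subsubsection{Column-permuted half graphs}
The bounds on $\sQ(\cC_n)$ in~\cite{MSZ25} are $\Omega(n)$ and $O(n\log n)$, and the latter was conjectured to be tight. A proof of the conjecture is reported by Senge~\cite[Section~10.33.36]{Sen26}. We find the constant.

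\begin{restatable}{theorem}{thmC}\label{thm:C}
We have
\[
\sQ(\cC_n)=\frac1\pi n\ln n\pm O(n\log^{1/3}n).
\]
\end{restatable}

Learning one column is an instance of ordered search. For exact algorithms, H\o yer, Neerbek and Shi~\cite{HNS02} proved a lower bound of $\frac1\pi(\ln n-1)$ for that problem, and Carolan and Childs~\cite{CC26} recently matched it up to lower-order terms. The leading term of our upper bound thus also follows from~\cite{CC26}. Our contribution is the lower bound, which loses nothing to the error probability or to the promise that the columns are distinct.

\subsubsection{Half graphs}
The orders of growth $\sR(\cH_n),\sQ(\cH_n)=\Theta(n\log n)$ are known from the work of Goswami and Jacob~\cite{GJ22} and from~\cite{MSZ25}. We prove the following.

\begin{restatable}{theorem}{thmH}\label{thm:H}
We have
\[
\sD(\cH_n)=\Theta(n\log n),\qquad \sR(\cH_n)=2n\log n\pm O(n),\qquad \sQ(\cH_n)=\frac1\pi n\ln n\pm O(n\sqrt{\log n}).
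\]
\end{restatable}

Hiding the order of the rows therefore doubles the randomized cost, but leaves the leading term of the quantum cost unchanged. Our quantum algorithm achieves this by comparing unlocated rows with unlocated columns, making progress on both at once.

The deterministic bound was asserted by Koml\'os, Ma and Szemer\'edi~\cite[Section~4]{KMS98} as an extension of their nuts-and-bolts algorithm. The authors of~\cite{MSZ25} could not verify this, listed $O(n^2)$ as the upper bound, and asked for a self-contained algorithm. For this bound we claim only the algorithm and its proof. We borrow the use of expanders from~\cite{AKS83,ABFKNO94}, and from~\cite{AKS83} the idea of bounding the number of misplaced elements at every distance. No sorting network is needed.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Graph class & Deterministic & Randomized & Quantum\\
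\hline\hline
matchings & $n(n-1)/2$ $^\dagger$ & $\sim n^2/4$ & $\sim n^{3/2}/3$\\
\hline
column-permuted half graphs & $\sim n\log n$ $^\dagger$ & $\sim n\log n$ $^\dagger$ & $\sim (n\ln n)/\pi$\\
\hline
half graphs & $\Theta(n\log n)$ & $\sim 2n\log n$ & $\sim (n\ln n)/\pi$\\
\hline
\end{tabular}
\caption{Summary of the bounds. Entries marked $\dagger$ follow from the arguments in~\cite{MSZ25}.}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelims} collects our tools. Section~\ref{sec:M} proves Theorem~\ref{thm:M}, and Section~\ref{sec:H} proves Theorems~\ref{thm:C} and~\ref{thm:H}. Open questions appear in Section~\ref{sec:conc}. One general lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelims}
We write $\log$ for the binary logarithm, $[n]$ for $\{1,\dots,n\}$, $\ind{\cdot}$ for an indicator, and $\circ$ for the entrywise product. The notation $a=b\pm c$ means $|a-b|\le c$. We assume throughout that $n$ is large.

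\subsection{Query complexity}
We use the phase form of the quantum oracle, which is equivalent to the usual one. On input $x$, it multiplies each basis state whose query register holds $q$ by $(-1)^{x_q}$. There is also a null position $\bot$, with $x_\bot=0$. An algorithm ends by measuring in the computational basis, and each basis state is labeled with an output.

Our quantum lower bounds use the following form of the multiplicative adversary method~\cite{Spa08}. Let $\cD$ be a finite set of inputs, and let $\Phi_q$ be the diagonal operator on $\mathbb C^{\cD}$ with entries $(-1)^{x_q}$. For a basis state $b$ of an algorithm, let $a_b\in\mathbb C^{\cD}$ list the amplitudes of $b$ on all inputs.

\begin{lemma}\label{lem:progress}
Let $\|\cdot\|_*$ be an inner-product norm on $\mathbb C^{\cD}$, and let $\lambda\ge1$ satisfy $\|\Phi_qa\|_*^2\le\lambda\|a\|_*^2$ for all $q$ and $a$. After $T$ queries, $\sum_b\|a_b\|_*^2\le\lambda^T\|\mathbf 1\|_*^2$, where $\mathbf 1$ is the all-ones vector.
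\end{lemma}
\begin{proof}
The sum is initially $\|\mathbf 1\|_*^2$, and input-independent unitaries preserve it. A query replaces each $a_b$ by some $\Phi_qa_b$.
\end{proof}

For the upper bounds, an \emph{identification problem} is a finite set $\cP$ of strings over $\{0,1,*\}$, called patterns. Two patterns \emph{conflict} at a position if one has $0$ there and the other has $1$. We require that distinct patterns conflict somewhere. The oracle agrees with some $z\in\cP$ wherever $z$ is not $*$, and the task is to find $z$.

We need the $\gamma_2$ norm and its filtered version~\cite{LMRSS11}. For a real matrix $E$ indexed by $\cP$, let $\gamma(E)$ be the minimum of $\max_z\|u_z\|\cdot\max_z\|w_z\|$ over real vectors with $E(z,z')=\langle u_z,w_{z'}\rangle$. If $E$ has zero diagonal, let $\gamma_\Delta(E)$ be the same minimum over vectors $u_z=\bigoplus_qu_{z,q}$ and $w_z=\bigoplus_qw_{z,q}$ with
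\[
E(z,z')=\sum_{q\,:\,z,z'\text{ conflict at }q}\langle u_{z,q},w_{z',q}\rangle .
\]
Rescaling and taking direct sums shows that both are norms. Tensor products give
\begin{equation}\label{eq:product}
\gamma_\Delta(E\circ F)\le\gamma_\Delta(E)\,\gamma(F).
\end{equation}
Let $\Adv(\cP)$ be the value of $\gamma_\Delta$ on the matrix $\ind{z\ne z'}$. The next lemma says that in a large batch, each problem costs essentially $\Adv(\cP)/2$ queries. It is proved in Appendix~\ref{app:batch}.

\begin{restatable}{lemma}{lemBatch}\label{lem:batch}
Let $c$ be a constant and $L\ge1$. Suppose each of $m$ identification problems has $\Adv\le2L$ and can be solved with certainty using at most $cL$ quantum queries. Then all of them can be solved with $(1+O(m^{-1/4}))mL$ queries to the concatenation of their oracles, with failure probability $O(L)\exp(-m^{1/4}/20)$.
\end{restatable}

Following Childs and Lee~\cite{CL08}, we use the numbers $\xi_s=\binom{2s}{s}4^{-s}$. Their generating function is $(1-z)^{-1/2}$, and $\xi_s^2\le1/(\pi s)$ for $s\ge1$. Hence
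\begin{equation}\label{eq:xi}
\sum_{s=0}^{k}\xi_s\xi_{k-s}=1,\qquad \sum_{s=0}^{k-1}\xi_s^2\le\frac1\pi\ln k+O(1).
\end{equation}

\subsection{Learning hidden graphs}
We identify a matching with the permutation $\sigma\in S_n$ that sends each row to its column. In a half graph each vertex $v$ has a \emph{rank} $r(v)\in[n]$, its index in $L_n$. Row $v$ and column $c$ are adjacent exactly when $r(c)\le r(v)$. This rule is preserved if we exchange the two sides and reverse the ranks, so procedures for rows apply to columns too.

The \emph{hidden order} lists all $2n$ vertices by rank, with each column just before the row of equal rank. Columns and rows alternate in it, and an edge query compares a row with a column.

\section{Learning matchings}\label{sec:M}
The four lemmas of this section prove the following.

\thmM*

\subsection{Randomized bounds}
\begin{lemma}
For every fixed $p<1$, a matching can be learned with probability at least $p$ using $n^2/4+O(n^{3/2})$ classical queries.
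\end{lemma}
\begin{proof}
Permute the columns at random, so that $\sigma$ is uniform. For each row in turn, scan the unmatched columns until a $1$ appears. The costs of the rows are independent and uniform on $[n],[n-1],\dots,[1]$. Their sum has mean $n(n+3)/4$ and variance $O(n^3)$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}
For every fixed $p>0$, a randomized algorithm that learns a matching with probability at least $p$ makes at least $n^2/4-O(n^{3/2})$ queries.
\end{lemma}
\begin{proof}
By averaging, it suffices to consider a decision tree of depth $T$ that succeeds with probability at least $p$ on a uniform $\sigma$. Let $h=\lfloor n/2\rfloor$. Independently of $\sigma$, choose uniformly random disjoint pairs of rows $F_1,\dots,F_h$. Call the submatrices $F_k\times\sigma(F_k)$ \emph{blocks}, and let $Z$ count the blocks in which the tree queries a $0$. We estimate $Z$ in two ways.

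First fix $\sigma$. Let $H$ be the set of pairs $\{i,i'\}$ of distinct rows for which $(i,\sigma(i'))$ or $(i',\sigma(i))$ is queried. Then $|H|\le T$ and $Z=\sum_k\ind{F_k\in H}$, so $Z$ has mean at most $hT/\binom n2\le T/(n-1)$. Any two of the $F_k$ are distributed as independent pairs conditioned on being disjoint, an event of probability $1-O(1/n)$. So the covariances are $O(1/n)$, and $Z$ has variance $O(n)$.

Now fix instead the pairs $F_k$ and the sets $\sigma(F_k)$. All entries outside the blocks are determined, and each block independently holds one of its two matchings with equal probability. The first query to a block thus returns a fresh fair bit. Suppose the tree leaves $u$ blocks untouched, and probe each of them once after it ends. The number $Z'$ of blocks whose first answer is $0$ is binomial with parameters $h$ and $1/2$, and $Z\ge Z'-u$. Given its transcript, the tree is correct with probability at most $2^{-u}$. Hence $u\le\sqrt n$ with probability at least $p-2^{-\sqrt n}$.

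By Chebyshev's inequality, there is a constant $c$ such that each of
\[
Z\le T/(n-1)+c\sqrt n,\qquad Z'\ge h/2-c\sqrt n
\]
fails with probability at most $p/4$. Some outcome therefore satisfies both of these and $u\le\sqrt n$. This gives $T/(n-1)\ge n/4-O(\sqrt n)$.
\end{proof}

\subsection{Quantum bounds}
\begin{lemma}
A matching can be learned with probability $1-o(1)$ using $n^{3/2}/3+O(n^{1.3})$ quantum queries.
\end{lemma}
\begin{proof}
Consider finding the position $a$ of the unique $1$ among $k$ bits. Take scalars $u_{a,q}=w_{a,q}$ equal to $k^{1/4}/\sqrt2$ if $q=a$, and to $k^{-1/4}/\sqrt2$ otherwise. Distinct inputs conflict at two positions, each contributing $1/2$. So $\Adv\le\sqrt k$. The problem can also be solved with certainty in $O(\sqrt k)$ queries~\cite{BHMT02}.

Process the rows in batches of $m=\lceil n^{4/5}\rceil$. When $k\ge m$ columns are unmatched, Lemma~\ref{lem:batch} matches the next batch with $(1+O(n^{-1/5}))m\sqrt k/2$ queries and superpolynomially small error. Fewer than $m$ rows remain at the end, and individual searches match them with $O(m^{3/2})$ queries. The total is at most
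\[
(1+O(n^{-1/5}))\cdot\frac12\Big(m\sqrt n+\int_0^n\sqrt k\,dk\Big)+O(m^{3/2})=\frac{n^{3/2}}3+O(n^{1.3}).\qedhere
\]
\end{proof}

\begin{lemma}
For every fixed $p>0$, a quantum algorithm that learns a matching with probability at least $p$ makes at least $n^{3/2}/3-O(n^{5/4})$ queries.
\end{lemma}
\begin{proof}
Let $\tau\in S_n$ act on $\mathbb C^{S_n}$ by $\tau e_\sigma=e_{\sigma\tau^{-1}}$. Let $\Gamma$ be the sum of all $n(n-1)(n-2)/3$ three-cycles, and put
\[
A=3\Gamma+2n(n-1)I.
\]
This operator is Hermitian, its diagonal entries are $2n(n-1)$, and $A\mathbf 1=n^2(n-1)\mathbf 1$. We measure progress by $\sqrt A$. Informally, it starts near $n^{3/2}$, must end near $0$, and changes by at most $3$ per query.

\paragraph{An identity.}
Consider a query to the entry $(i,j)$. By symmetry we may take $i=n$. Its phase operator is $\Phi=I-2P$, where $P$ projects onto the span of the $e_\sigma$ with $\sigma(n)=j$. A permutation $\tau$ commutes with $P$ if it fixes $n$, and satisfies $P\tau P=0$ otherwise.

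Write $\Gamma=\Gamma'+\Lambda$, where $\Gamma'$ is the sum of the three-cycles fixing $n$. Let $X_k=\sum_{l<k}(l\ k)$ be the Jucys--Murphy elements, and let $X=X_n$. The square $X_k^2$ is $(k-1)I$ plus the sum of the three-cycles whose largest point is $k$. In particular $X^2=(n-1)I+\Lambda$. Define
\[
A'=A-3X^2=3\Gamma'+(n-1)(2n-3)I.
\]
Since $\Gamma'+\binom{n-1}2I=\sum_{k<n}X_k^2\succeq0$, both $A'$ and $A$ are positive definite. Permutations fixing $n$ commute with $P$ and $X$, and hence so does $A'$. We claim that
\begin{equation}\label{eq:identity}
PX^4P=A'P.
\end{equation}
The terms of $\Lambda^2$ that fix $n$ are the products $(n\ a\ b)^{-1}(n\ a\ b')$. The $(n-1)(n-2)$ products with $b=b'$ are the identity. The others equal $(a\ b'\ b)$, and each three-cycle fixing $n$ arises three times. As $P\Lambda P=0$, we get
\[
PX^4P=\big((n-1)^2I+(n-1)(n-2)I+3\Gamma'\big)P=A'P.
\]

\paragraph{The effect of one query.}
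Let $S=\sqrt A$ and $E=S-\sqrt{A'}$. On a joint eigenvector of $A'$ and $X$, with eigenvalues $y>0$ and $x$, the operator $E$ has eigenvalue
\[
\sqrt{y+3x^2}-\sqrt y\le\min\Big\{\sqrt3\,|x|,\ \frac{3x^2}{2\sqrt y}\Big\}.
\]
Therefore $0\preceq E\preceq2nI$ and $E^2\preceq\frac94(A')^{-1/2}X^4(A')^{-1/2}$. By~\eqref{eq:identity}, $PE^2P\preceq\frac94P$, that is, $\|EP\|\le\frac32$.

Let $\eta=n^{-5/4}$ and $F=e^{\eta E}-I$. Then $F^2\preceq\eta^2e^{4\eta n}E^2$, so $\|FP\|\le\frac32\eta e^{2\eta n}$. Also $\|\Phi F-F\Phi\|=2\|(I-P)FP\|\le2\|FP\|$. Since $\sqrt{A'}$ commutes with $\Phi$ and $E$,
\[
\|e^{-\eta S}\Phi e^{\eta S}\|=\|e^{-\eta E}\Phi e^{\eta E}\|=\|\Phi+e^{-\eta E}(\Phi F-F\Phi)\|\le1+3\eta e^{2\eta n}.
\]
Lemma~\ref{lem:progress}, with the norm $\|a\|_*=\|e^{-\eta S}a\|$, now shows that after $T$ queries
\[
\sum_b\|a_b\|_*^2\le n!\,\exp\big(2\eta(3Te^{2\eta n}-n\sqrt{n-1})\big).
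\]

\paragraph{The success probability.}
Let $\Pi$ be the spectral projection of $S$ onto $[0,1/\eta]$. Then $\|\Pi a\|\le e\|a\|_*$ and $\|(I-\Pi)e_\sigma\|^2\le\eta^2\langle e_\sigma,Ae_\sigma\rangle\le2n^{-1/2}$. Hence, for every $a$ and $\sigma$,
\[
|a(\sigma)|^2\le2e^2\|a\|_*^2+4n^{-1/2}\|a\|^2 .
\]
Let $\sigma_b$ be the output labeling $b$. We have $\sum_b|a_b(\sigma_b)|^2\ge p\,n!$ and $\sum_b\|a_b\|^2=n!$, so
\[
p\le2e^2\exp\big(2\eta(3Te^{2\eta n}-n\sqrt{n-1})\big)+4n^{-1/2}.
\]
Thus $3Te^{2\eta n}\ge n^{3/2}-O(n^{5/4})$. The lemma follows because $\eta n=n^{-1/4}$.
\end{proof}

\section{Learning half graphs}\label{sec:H}

\subsection{Learning column-permuted half graphs}

\thmC*

\begin{proof}
For the upper bound, a column of rank $a$ holds the bits $\ind{i\ge a}$. Set $u_{a,i}=w_{a,i}=\xi_{i-a}$ for $i\ge a$, and $u_{a,i}=w_{a,i}=\xi_{a-1-i}$ for $i<a$. Ranks $a<a'$ conflict at the positions $a\le i<a'$, so~\eqref{eq:xi} gives $\Adv\le\frac2\pi\ln n+O(1)$, as in~\cite{CL08}. Binary search is an exact algorithm of cost $O(\log n)$. By Lemma~\ref{lem:batch}, all $n$ columns can be learned with $\frac1\pi n\ln n+O(n)$ queries.

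For the lower bound, take a $T$-query algorithm with constant success probability $p$. Run it on every matrix $M_x(i,j)=\ind{i\ge x_j}$ with $x\in[n]^n$, whether or not $x$ is a permutation. Let $\alpha=(\ln n)^{-1/3}$. For $a\in\mathbb C^{[n]^n}$ define
\[
\hat a(\zeta)=\sum_xa(x)\prod_j\zeta_j^{x_j},\qquad W(\zeta)=\prod_j|1-\zeta_j|^\alpha,\qquad \|a\|_*^2=\int|\hat a|^2W,
\]
where the integral is the average over $\zeta_1,\dots,\zeta_n$ on the unit circle.

We bound the effect of a query $(i,j)$ by the argument of Helson and Szeg\H o~\cite{HS60}. Split $a=a_++a_-$ according to whether $x_j>i$ or $x_j\le i$. The query maps $a$ to $a_+-a_-$. Let
\[
F(\zeta)=(1-\zeta_j)^\alpha\prod_{l\ne j}|1-\zeta_l|^\alpha,\qquad\theta=\pi\alpha/2 .
\]
The product $\hat a_+\overline{\hat a_-}$ contains only positive powers of $\zeta_j$, and $F$ only nonnegative ones. So $\int\hat a_+\overline{\hat a_-}F=0$. Moreover $|F|=W$ and $|\arg F|\le\theta$, which gives $|W-F\cos\theta|\le W\sin\theta$. Therefore
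\[
|\langle a_+,a_-\rangle_*|=\Big|\int\hat a_+\overline{\hat a_-}\,(W-F\cos\theta)\Big|\le\sin\theta\,\|a_+\|_*\|a_-\|_* .
\]
Both $\|a_++a_-\|_*^2$ and $\|a_+-a_-\|_*^2$ thus equal $(1\pm\sin\theta)(\|a_+\|_*^2+\|a_-\|_*^2)$. So Lemma~\ref{lem:progress} applies with
\[
\lambda=\frac{1+\sin\theta}{1-\sin\theta}=\exp\big(\pi\alpha+O(\alpha^3)\big).
\]

There is an absolute constant $c$ such that $\int W^{-1}\le c^n$ and
\[
\|\mathbf 1\|_*^2\le\Big(\frac1\pi\int_0^\pi\min\{n^2,\pi^2/\omega^2\}\,\omega^\alpha\,d\omega\Big)^n\le(c\,n^{1-\alpha})^n .
\]
By Cauchy--Schwarz, $|a(x)|^2\le(\int|\hat a|)^2\le c^n\|a\|_*^2$ for all $a$ and $x$. Each basis state has one output, so summing the success probabilities over the $n!$ permutations gives
\[
p\,n!\le c^n\sum_b\|a_b\|_*^2\le c^{2n}n^{(1-\alpha)n}\lambda^T .
\]
Since $n!\ge(n/e)^n$, we obtain $T\ln\lambda\ge\alpha n\ln n-O(n)$. Hence
\[
T\ge\frac1\pi n\ln n-O(\alpha^2n\ln n+n/\alpha)=\frac1\pi n\ln n-O(n\log^{1/3}n).\qedhere
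\]
\end{proof}

\subsection{Learning general half graphs}

\thmH*

The quantum lower bound follows from Theorem~\ref{thm:C}, because $\cC_n\subseteq\cH_n$. A decision tree that is correct on a fraction $p$ of $\cH_n$ has at least $p(n!)^2$ leaves, which gives the classical lower bound $2n\log n-O(n)$. It remains to give the three algorithms.

\subsubsection{Deterministic algorithm}
An \emph{estimate} assigns a real number $p(v)$ to each vertex. It is a \emph{ranking} if it maps each side bijectively onto $[n]$. A vertex $v$ \emph{crosses} an interval if that interval lies between $p(v)$ and $r(v)$, endpoints included. We call $p$ \emph{$w$-accurate} if every interval of length $t>0$ is crossed by at most $w^2/t$ rows and at most $w^2/t$ columns.

\begin{lemma}\label{lem:round}
If $u\ge1$ and $p$ is a $u$-accurate estimate, then sorting each side by $p$ gives an $O(u)$-accurate ranking $p^*$.
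\end{lemma}
\begin{proof}
We may truncate $p$ to $[1,n]$, as this creates no crossings. A row with estimate at most $x$ either has rank at most $x+u$ or crosses $[x,x+u]$. Hence $p^*(v)\le p(v)+2u$, and symmetrically $p^*(v)\ge p(v)-2u$.

Suppose a row crosses $[a,b]$ under $p^*$, and let $t=b-a$. If $t\ge8u$, it crosses the middle half of $[a,b]$ under $p$, and at most $2u^2/t$ rows do so. If $t<8u$, then either its rank lies in $[a-3u,b+3u]$, or under $p$ it crosses $[a-3u,a-2u]$ or $[b+2u,b+3u]$. There are $O(u)=O(u^2/t)$ such rows. The same holds for columns.
\end{proof}

We use a standard fact about expanders. For all $b\ge1$ and $0<\lambda\le1/2$, there is a regular multigraph on $[b]$, of degree $\lambda^{-O(1)}$, whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. (Take a power of a constant-degree expander, see e.g.~\cite{Alo21}, or a complete graph with loops if $b$ is bounded.) Consequently, for every $U\subseteq[b]$, at most
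\begin{equation}\label{eq:expander}
(\lambda/\beta)^2\min\{|U|,\,b-|U|\}
\end{equation}
vertices have a fraction of neighbors in $U$ that differs from $|U|/b$ by $\beta$ or more.

\begin{lemma}\label{lem:refine}
There is a constant $C$ such that, for $C\le w\le n$, a $w$-accurate ranking can be turned into a $w/2$-accurate ranking with $O(n)$ deterministic queries.
\end{lemma}
\begin{proof}
Let $C$ be a large integer. Implied constants below do not depend on $C$, except in the final query count. We describe the procedure for rows. Call $p(v)$ the \emph{position} of $v$, where $p$ is the given ranking. For each integer $k\notin[n]$, add a dummy column with position and rank $k$. Its entries are known.

\paragraph{The procedure.}
For each scale $j\ge0$ put
\[
b_j=2^j\lceil w/C\rceil,\qquad s_j=C^2b_j,\qquad\lambda_j=C^{-6}/(j+1).
\]
Note that $w^2\le s_jb_j$. At scale $j$, divide the positions into \emph{blocks} $B=(a,a+b_j]$, where $a$ is a multiple of $b_j$. The \emph{window} of $B$ is $(a-3s_j,a+b_j+3s_j]$, a union of at most $7C^2$ blocks. For each block $B'$ in the window, identify $B$ and $B'$ with $[b_j]$, and use an expander with parameter $\lambda_j$ to assign to each row of $B$ a multiset of \emph{samples} among the columns of $B'$. For a row $v$ in $B$ define
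\[
f_j(v,\theta)=a-3s_j+b_j\sum_{B'}\big(\text{fraction of the samples of $v$ in $B'$ that have rank at most $\theta$}\big).
\]
This is nondecreasing in $\theta$. Comparing $v$ with its samples yields $f_j(v,r(v))$, at a cost of $(C(j+1))^{O(1)}$ queries.

Each row tries $j=0,1,\dots$ and \emph{stops} at the first scale with $|f_j(v,r(v))-p(v)|\le s_j$. Its new estimate is $p'(v)=f_j(v,r(v))$. If $b_j\ge n$, then $f_j(v,r(v))\in[0,b_j]$, so no row continues past such a scale.

\paragraph{Faulty rows.}
Call $v\in B$ \emph{$j$-faulty} if $|f_j(v,\theta)-\theta|>4b_j$ for some multiple $\theta$ of $b_j$ in $[a-2s_j,a+b_j+2s_j]$. Fix one of these $O(C^2)$ values of $\theta$.

Suppose first that each sampled fraction is replaced by the true fraction in its block. As $p$ is a ranking, $f_j(v,\theta)-\theta$ then becomes the number of columns left of the window with rank above $\theta$, minus the number right of the window with rank at most $\theta$. Each number is at most $w^2/s_j\le b_j$. Sampling in the two blocks next to $\theta$ adds an error of at most $2b_j$. So if $v$ is faulty because of $\theta$, its sampled fraction in some other block is off by more than $1/(7C^2)$.

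In those other blocks, a column whose position and rank lie on different sides of $\theta$ crosses $[\theta-b_j,\theta]$ or $[\theta,\theta+b_j]$. There are at most $2w^2/b_j$ such columns in total. By~\eqref{eq:expander}, the number of $j$-faulty rows in $B$ is $O(C^6\lambda_j^2w^2/b_j)=O(C^{-4}w^2/s_j)$. This gives:
\begin{enumerate}
\item[(i)] An interval of positions of length $O(s_j)$ contains $O(C^{-2}w^2/s_j)$ rows that are $j$-faulty.
\end{enumerate}
Let $v\in B$ not be $j$-faulty. If $r(v)\in[a-2s_j,a+b_j+2s_j]$, monotonicity gives $|f_j(v,r(v))-r(v)|\le5b_j$. Otherwise it gives $|f_j(v,r(v))-p(v)|\ge2s_j-4b_j>s_j$. Hence, for such a row:
\begin{enumerate}
\item[(ii)] If $v$ stops at scale $j$, then $|p'(v)-r(v)|\le5b_j$.
\item[(iii)] If $v$ continues past scale $j$, then $|p(v)-r(v)|>s_j/2$.
\end{enumerate}

\paragraph{Cost.}
By (iii), a row of $B$ that continues past scale $j$ is $j$-faulty or crosses one of the two blocks next to $B$. There are $O(w^2/b_j)$ such rows. When $b_j<n$, at most $2n/b_j$ blocks contain rows. So $O(C^24^{-j}n)$ rows reach scale $j+1$, and the total cost is $O(n)$.

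\paragraph{Accuracy.}
Fix an interval $[\theta-t,\theta]$. We show that $O(C^{-2}w^2/t)$ rows have $p'(v)\le\theta-t$ and $r(v)\ge\theta$. Crossings in the other direction are symmetric. If such a row stops at scale $j$, then $p(v)\le\theta-t+s_j$. There are three cases.

\emph{Case 1: $p(v)<\theta-20s_j$.} The window of $v$ ends no later than $p(v)+4s_j\le\theta-t'$, where $t'=\max\{16s_j,t-5s_j\}\ge t/2$. Since $v$ stopped, $f_j(v,r(v))$ is at least $2s_j$ below the end of the window. So in some block, at least a $2/7$ fraction of its samples have rank above $r(v)$. They belong to the set $U$ of columns crossing $[\theta-t',\theta]$ under $p$, and $|U|\le w^2/t'\le b_j/16$. Each block lies in at most $7C^2$ windows. Applying~\eqref{eq:expander} with $\beta=1/5$ gives $O(C^2\lambda_j^2w^2/t)$ rows for each $j$. The sum over $j$ is $O(C^{-2}w^2/t)$.

\emph{Case 2: $p(v)\ge\theta-20s_j$, and $v$ is $j$-faulty or $(j-1)$-faulty.} Here $t\le21s_j$ and $p(v)\in[\theta-20s_j,\theta+s_j]$. By (i), there are $O(C^{-2}w^2/s_j)$ such rows. The sum over all $j$ with $s_j\ge t/21$ is $O(C^{-2}w^2/t)$.

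\emph{Case 3: all other rows.} By (ii), $t\le5b_j$ and $r(v)\in[\theta,\theta+5b_j]$. For $j=0$ this leaves $O(b_0)=O(b_0^2/t)=O(C^{-2}w^2/t)$ rows. For $j\ge1$, (iii) gives $|p(v)-r(v)|>s_j/4$. So under $p$ the row crosses $[\theta-s_j/8,\theta]$ or $[\theta+s_j/8,\theta+s_j/4]$. At most $16C^{-2}w^2/b_j$ rows do so, and the sum over all $j$ with $b_j\ge t/5$ is $O(C^{-2}w^2/t)$.

After the same procedure for columns, $p'$ is $O(w/C)$-accurate. Lemma~\ref{lem:round} gives an $O(w/C)$-accurate ranking, which is $w/2$-accurate if $C$ is large enough.
\end{proof}

Every ranking is $n$-accurate, so $O(\log n)$ applications of Lemma~\ref{lem:refine} give a $C$-accurate ranking $p$. Then $|p(v)-r(v)|\le C^2$ for all $v$. Query the $O(n)$ entries whose row and column positions differ by at most $2C^2$. All other entries are determined by $p$. This proves $\sD(\cH_n)=O(n\log n)$.

\subsubsection{Randomized algorithm}
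Give the vertices independent uniform arrival times in $[0,1]$, and insert them in order of arrival. We maintain the full submatrix on the inserted vertices. It determines their division into \emph{runs}, the maximal sequences of consecutive inserted vertices from one side, and it determines the order of the runs.

To insert a row, choose one representative from each run of columns, and locate the row among the representatives by binary search. Then compare the row with every column in the runs of the two neighboring representatives. We call these last comparisons \emph{clean-up queries}. All other entries of the new row follow. Columns are inserted in the same way.

\begin{lemma}\label{lem:cleanup}
The total number of clean-up queries is bounded by a function of the arrival times whose expectation is at most $16n$.
\end{lemma}
\begin{proof}
Suppose row $v$ arrives at time $\tau$. Every other vertex is then present independently with probability $\tau$. The clean-up queries of $v$ involve only the first two runs of columns on either side of $v$, where runs are taken after inserting $v$.

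Scan the hidden order away from $v$. The vertex after a column is a row, so after a present column, the next present vertex is a column with probability at most $(1-\tau)/(2-\tau)\le1/2$. Each of the four runs therefore has expected size at most $2$. Sum over the $2n$ vertices.
\end{proof}

The binary searches cost at most $2n\lceil\log(n+1)\rceil$ queries. By Markov's inequality, $\sR(\cH_n)\le2n\log n+O(n)$.

\subsubsection{Quantum algorithm}
We replace most of the binary searching by the following \emph{cell problem}, with parameters $K\ge2$ and $\mu\ge K^6$. There is a set $I$ of rows with unknown levels $x_i\in[K]$, and a set $J$ of columns with unknown levels $y_j\in[K]$. Each level is promised to contain $(1\pm K^{-3})\mu$ rows and $(1\pm K^{-3})\mu$ columns. The pattern of $z=(x,y)$ has two kinds of positions.
\begin{itemize}
\item For each vertex and each $a\in[K-1]$, a \emph{threshold} position tells whether its level exceeds $a$.
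\item For each $(i,j)\in I\times J$, a \emph{cross} position holds $1$ if $x_i\ge y_j+2$, holds $0$ if $x_i\le y_j-2$, and is $*$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:cell}
The cell problem has $\Adv\le\mu K\big(\frac2\pi\ln K+O(1)\big)$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, define $K\times K$ matrices
\[
D(a,a')=\ind{a\ne a'},\qquad D'(a,a')=\ind{|a-a'|\ge4},\qquad g(a,a')=1-tD(a,a').
\]
Thus $g$ is the Gram matrix of the unit vectors $s_a=\sqrt{1-t}\,e_0+\sqrt t\,e_a$. For a $K\times K$ matrix $h$, put
\[
G_I(z,z')=\prod_{i\in I}g(x_i,x'_i),\qquad X[h](z,z')=\sum_{i\in I}h(x_i,x'_i)\prod_{l\ne i}g(x_l,x'_l).
\]
Define $G_J$ and $Y[h]$ in the same way from $y$. Note that $\gamma(G_I),\gamma(G_J)\le1$. The matrix $G_I\circ G_J$ is all ones at $t=0$ and is the identity at $t=1$. Differentiating, we see that $\ind{z\ne z'}$ is the integral over $t\in[0,1]$ of
\[
V_t=X[D]\circ G_J+G_I\circ Y[D].
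\]
It therefore suffices to prove, for $t>0$, that
\begin{equation}\label{eq:goal}
\gamma_\Delta(V_t)\le\mu K\Big(\frac2\pi\ln K+O(t^{-1/2})\Big).
\end{equation}

\paragraph{Two estimates.}
Both hold for $Y$ as well as for $X$.

(a) \emph{If $h$ is a 0-1 matrix with zero diagonal and at most one $1$ in each row and column, then $\gamma_\Delta(X[h])\le|I|\le2\mu K$.} Fix $i$. For each $1$-entry $(a,a')$, use the threshold position of $i$ at $\min\{a,a'\}$. Place $e_a$ there in $u_z$ when $x_i=a$, and in $w_z$ when $x_i=a'$. This represents $h(x_i,x_i')$ by vectors of norm at most $1$. Tensor them with the $s_{x_l}$ for $l\ne i$, and sum over $i$.

(b) \emph{If $h$ has trace zero and entries in $[-1,1]$, then $\gamma(X[h])\le2\mu K^{-2}t^{-1/2}$.} Let $\tilde s_{a'}=t^{-1/2}\sum_ah(a,a')e_a$, so that $\langle s_a,\tilde s_{a'}\rangle=h(a,a')$. Take $u_z=\bigotimes_is_{x_i}$. Let $w_z$ be the sum over $i$ of the same product with its $i$th factor replaced by $\tilde s_{x_i}$. These vectors represent $X[h]$. We have $\|u_z\|=1$ and, by the promise,
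\[
\|w_z\|^2\le\frac{|I|K}t+\Big(\sum_ih(x_i,x_i)\Big)^2\le\frac{2\mu K^2}t+\frac{\mu^2}{K^4}\le\frac{3\mu^2}{K^4t}.
\]

\paragraph{The main term.}
Let $\phi(d)=\xi_{|d|-2}$ for $|d|\ge2$, and $\phi(d)=0$ otherwise. Define
\[
E(a,a';b,b')=\phi(a-b)\,\phi(a'-b')\,\ind{(a-b)(a'-b')<0},
\]
viewed as an element of $\mathbb R^{K\times K}\otimes\mathbb R^{K\times K}$. Let $B$ be the linear map with $B[h\otimes k]=X[h]\circ Y[k]$. The matrix $B[E]/\mu$ is represented on the cross positions by
\[
u_{z,(i,j)}=w_{z,(i,j)}=\mu^{-1/2}\phi(x_i-y_j)\bigotimes_{l\ne i}s_{x_l}\otimes\bigotimes_{l\ne j}s_{y_l}.
\]
By~\eqref{eq:xi},
\begin{equation}\label{eq:main}
\gamma_\Delta(B[E]/\mu)\le(1+K^{-3})^2\mu\sum_{a,b}\phi(a-b)^2\le\mu K\Big(\frac2\pi\ln K+O(1)\Big).
\end{equation}

\paragraph{The remainder.}
The convolution identity in~\eqref{eq:xi} shows that both partial traces of $E$ equal $D'$:
\[
\sum_bE(a,a';b,b)=D'(a,a'),\qquad\sum_aE(a,a;b,b')=D'(b,b').
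\]
This is why a single family of vectors serves both the rows and the columns. Put $E'=E-(D'\otimes g+g\otimes D')/K$. Since $X[g]=|I|G_I$ and $Y[g]=|J|G_J$,
\[
V_t=\frac{B[E]}\mu+X\Big[D-\frac{|J|}{\mu K}D'\Big]\circ G_J+G_I\circ Y\Big[D-\frac{|I|}{\mu K}D'\Big]-\frac{B[E']}\mu .
\]
The matrix $D-D'$ is a sum of six matrices as in (a), and $D'$ is a sum of at most $2K$ of them. Both $|I|/(\mu K)$ and $|J|/(\mu K)$ equal $1\pm K^{-3}$. So the two middle terms have $\gamma_\Delta=O(\mu K)$.

The tensor $E'$ has entries in $[-1,1]$, both its partial traces vanish, and $E'(a,a;b,b)=0$. Writing $e_{aa'}$ for the matrix units, we can therefore decompose it as
\[
E'=\sum_{a\ne a'}e_{aa'}\otimes h_{aa'}+\sum_{b\ne b'}k_{bb'}\otimes e_{bb'}.
\]
Here $h_{aa'}=E'(a,a';\cdot,\cdot)$, and $k_{bb'}$ is diagonal with entries $E'(a,a;b,b')$. In each term, one factor satisfies the hypothesis of (a) and the other that of (b). By~\eqref{eq:product},
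\[
\gamma_\Delta(B[E']/\mu)\le\mu^{-1}\cdot2K^2\cdot2\mu K\cdot2\mu K^{-2}t^{-1/2}=8\mu Kt^{-1/2}.
\]
Together with~\eqref{eq:main}, this proves~\eqref{eq:goal}.
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:H}.

\begin{lemma}
A half graph can be learned with probability $1-o(1)$ using $\frac1\pi n\ln n+O(n\sqrt{\log n})$ quantum queries.
\end{lemma}
\begin{proof}
Let $K=\lceil2^{\sqrt{\log n}}\rceil$, and choose the integer $d$ for which $\nu=n/K^d$ lies in $[K^{10},K^{11})$. Then $d\le\sqrt{\log n}$. The algorithm aborts if it exceeds its query budget.

\paragraph{Step 1: pivots.}
Run the randomized algorithm up to time $1/K$, and call the inserted vertices the \emph{sample}. By Chernoff and union bounds, the following hold with probability $1-O(n^2)e^{-\Omega(K)}=1-o(1)$.
\begin{itemize}
\item Any $\ell\ge\nu$ consecutive vertices of the hidden order include $(1\pm K^{-4})\ell/K$ sampled vertices.
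\item Any $K^2$ consecutive vertices include a sampled row and a sampled column.
\end{itemize}
Assume both. The binary searches in this step then cost $O((n\log n)/K)=o(n)$.

Let $s$ be the sample size. For $1\le a<K^d$, the $a$th \emph{mark} is the $\lfloor as/K^d\rfloor$th sampled vertex in the hidden order. Choose a column $\kappa_a$ from the first run of columns that starts after this mark, and a row $\rho_a$ from the next run. This needs no queries, since the runs are known. The marks cut the hidden order into pieces of length $(1\pm O(K^{-4}))2\nu$, and each pivot is within $O(K^2)$ places of its mark. In particular $\kappa_1<\rho_1<\kappa_2<\rho_2<\cdots$.

The \emph{address} of a row is the number of pivots $\kappa_a$ below it. The address of a column is the number of pivots $\rho_a$ below it. Each address in $\{0,\dots,K^d-1\}$ belongs to $(1\pm K^{-3})\nu$ vertices on each side. If the addresses of a row and a column differ by at least $2$, the one with the larger address comes later in the hidden order.

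\paragraph{Step 2: addresses.}
We find all addresses one base-$K$ digit at a time, starting with the most significant. For the first digit we use binary search, at cost $O(n\log K)$.

For digit $k\ge2$, group the vertices by their first $k-1$ digits. Each group is a cell problem with $\mu=n/K^k$, whose levels are the values of the next digit. A threshold position is a comparison with a known pivot, and a cross position is an entry of the hidden matrix. Binary search solves a cell exactly with $O(\mu K\log K)$ queries. By Lemmas~\ref{lem:cell} and~\ref{lem:batch}, the $K^{k-1}\ge K$ cells together cost
\[
(1+O(K^{-1/4}))\,n\Big(\frac1\pi\ln K+O(1)\Big)=\frac1\pi n\ln K+O(n),
\]
with superpolynomially small error. The whole step costs at most $\frac1\pi n\ln n+O(nd+n\log K)$.

\paragraph{Step 3: completion.}
Resume the randomized algorithm. Each binary search can now be restricted to the $O(\nu)$ representatives whose addresses are within $1$ of that of the new vertex, so it costs $O(\log K)$. By Lemma~\ref{lem:cleanup}, Steps 1 and 3 make at most $n\sqrt{\log n}$ clean-up queries with probability $1-o(1)$. Since $d$ and $\log K$ are $O(\sqrt{\log n})$, the lemma follows.
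\end{proof}

\section{Conclusions}\label{sec:conc}
Of the nine complexities considered here, only $\sD(\cH_n)$ has an undetermined leading constant. The constant in our deterministic algorithm is large, and we do not know whether $(2+o(1))n\log n$ queries suffice. We have also not optimized the lower-order terms in the quantum bounds. It would be interesting to find the second-order term of $\sQ(\cM_n)$, and to decide whether an exact quantum algorithm can attain the constant $1/3$.

\appendix
\section{Solving many identification problems together}\label{app:batch}

\lemBatch*

The single-problem algorithm below is the catalyst construction of Belovs and Yolcu~\cite{BY23}, with the catalyst prepared exactly. The truncation that follows is in the spirit of van Dam's oracle interrogation~\cite{Dam98}.

\begin{proof}
Let $\delta=m^{-1/4}$, $N=\lceil L/\delta\rceil$ and $p=L/(N+L)$. Note that $p\ge\delta/3$.

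\paragraph{One problem.}
Choose vectors representing $\ind{z\ne z'}$ with $\|u_z\|^2,\|w_z\|^2\le2L$. Define $v_z=\bigoplus_qv_{z,q}$ by
\[
v_{z,q}=\begin{cases}\frac12(u_{z,q},w_{z,q})&\text{if }z_q=0,\\ \frac12(w_{z,q},u_{z,q})&\text{if }z_q=1,\\ 0&\text{if }z_q=*.\end{cases}
\]
Then $\|v_z\|^2\le L$. Add a component at the null position to make $\|v_z\|^2=L$. Every oracle consistent with $z$ maps $v_z$ to the same vector $\tilde v_z$, and
\[
\langle v_z,v_{z'}\rangle-\langle\tilde v_z,\tilde v_{z'}\rangle=\frac12\sum_{q\,:\,z,z'\text{ conflict at }q}\big(\langle u_{z,q},w_{z',q}\rangle+\langle w_{z,q},u_{z',q}\rangle\big)=\ind{z\ne z'}.
\]
For $0\le k\le N$, consider the unit vectors
\[
\psi_{z,k}=\frac{\big(\sqrt{N-k}\,\ket{\mathrm{start}}+\sqrt k\,\ket z\big)\oplus v_z}{\sqrt{N+L}},
\]
where $\ket{\mathrm{start}}$ and the $\ket z$ are orthonormal. A flag qubit marks the first summand as \emph{idle} and the second as \emph{active}. Queries are applied only to the active part. By the identity above, a query turns the family $(\psi_{z,k})_z$ into a family with the same Gram matrix as $(\psi_{z,k+1})_z$. An input-independent unitary then maps it to $(\psi_{z,k+1})_z$.

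To prepare $\psi_{z,0}$, give the active flag amplitude $\sqrt p$. On the active branch, run the exact algorithm, prepare $v_z/\sqrt L$ controlled on its output, and run the exact algorithm backwards. After $N$ more queries we reach $\psi_{z,N}$, whose idle branch holds the answer. Finally, run the exact algorithm once more on the active branch.

This solves the problem with certainty in at most $N+3cL$ query steps. At every step, the active part has squared norm $p$.

\paragraph{All problems.}
Run the $m$ algorithms in parallel, padded with null queries to equal length. Let $B=\lceil(1+\delta)mp\rceil$. In each step, serve only the first $B$ active problems. That is, for $s=1,\dots,B$, reversibly compute the position requested by the $s$th active problem (the null position if there is none), query it, and uncompute. This unitary uses $B$ queries, and it agrees with the ideal step on all basis states with at most $B$ active flags.

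The ideal state is a product state, so its number of active flags is binomial with parameters $m$ and $p$. By the Chernoff bound, this number exceeds $B$ with probability at most $\exp(-\delta^2mp/3)\le\exp(-m^{1/4}/9)$. Summing the errors of the steps, the final state is within
\[
2(N+3cL)\exp(-m^{1/4}/18)=O(L)\exp(-m^{1/4}/20)
\]
of the ideal one, which bounds the failure probability. The number of queries is at most
\[
(N+3cL)B\le(1+3c\delta)(1+\delta)mL+O(L/\delta)=(1+O(\delta))mL.\qedhere
\]
\end{proof}

\end{document}
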